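\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A direct existence proof for the Mean Field Games model of Bernoulli and categorical mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a finite mixture of categorical distributions can be described by a multi-population Mean Field Games system, introduced by Aquilanti, Cacace, Camilli and De Maio. They proved that the system has a solution by combining the theory of finite state Mean Field Games with Brouwer's theorem. We prove the same theorem by writing down a solution and checking it. The only existence principle needed is that a continuous function on a simplex has a minimum. The mixing weights can be any positive numbers with sum one, and the convexity of the transition cost and the continuity of the coupling are not used. The same computation gives the link with the log-likelihood functional.
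\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification:} 62H30, 49N80, 60J10.}

\section{Introduction}
A finite mixture model represents the distribution of a data set in the form
\[
\pi(x)=\sum_{k=1}^K\alpha_k\pi_k(x),
\]
where the component $\pi_k$ describes a cluster and the weight $\alpha_k$ gives its relative size. The classical way to fit these parameters is the Expectation-Maximization (EM) algorithm, see \cite[Chapter 9]{bishop}.

Aquilanti, Cacace, Camilli and De Maio proposed to regard the components as the populations of a Mean Field Game (MFG), in the sense of Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. They treated continuous data in \cite{ACCD0} and discrete data in \cite{ACCD}. In the discrete model each population solves an ergodic Hamilton-Jacobi-Bellman equation, with an entropy term of size $\e$, and a Fokker-Planck equation. The populations interact through their responsibilities for the data points.

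The main theorem of \cite{ACCD}, Theorem 4.2, states that this system has a solution for every $\e>0$. Its proof, the only one we know of, has several stages. Existence, uniqueness and continuity of Nash minimizers, and solvability of the ergodic equation, are derived from the theory of Gomes, Mohr and Souza \cite{GMS}, which uses the fixed point theorems of Kakutani and Brouwer. A compactness argument then bounds the invariant distributions from below, uniformly in the coupling. Finally, Brouwer's theorem is applied to a map on the set of mixtures, after checking that the map is continuous.

In this paper we replace all these stages with two observations. The first is that the current state enters the cost only through an additive term. That term is therefore the value function, up to a constant. All the rows of the optimal transition matrix can be taken equal to one probability vector, and this vector is the invariant distribution. The second is that, when the components coincide, the responsibilities equal the weights. The coupling is then known in advance from the data, and no fixed point remains to be found.

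Both ideas are classical in their own fields. The first is the mechanism behind myopic policies for problems with separable rewards and state independent transitions, see Sobel \cite{sobel} and Parthasarathy, Tijs and Vrieze \cite{PTV}. The second is familiar for the EM algorithm \cite[Exercise 9.13]{bishop}, and Fukumizu, Akaho and Amari \cite{FAA} studied the critical points of the likelihood obtained by duplicating a component. Our contribution is to notice that together they solve the system of \cite{ACCD}.

The solutions we construct have equal components, so they do not separate the data into clusters. The theorem of \cite{ACCD} does not assert that the components differ, and we show that under its hypotheses this could not be asserted. For every data set, every Lipschitz coupling and all large $\e$, our solutions are the only ones.

Section \ref{sec:model} recalls the model. Section \ref{sec:bernoulli} recovers the relation with the log-likelihood of a Bernoulli mixture. Section \ref{sec:categorical} contains the existence theorem, whose proof uses only the definitions of Section \ref{sec:model}. Appendix \ref{sec:appendix} gives two facts about a single population, needed only for the complementary results.

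\section{A short description of the Mean Field Games model}\label{sec:model}
In this section we fix the notation and state the system studied in \cite[Section 4]{ACCD}.

\subsection*{Mixture models}
Let $\cS=\{1,\dots,S\}$, let $\mS\subset\R^S$ be the simplex of probability vectors on $\cS$, and let $x_1,\dots,x_N\in\cS^D$ be the data. We consider mixtures
\[
\pi(x)=\sum_{k=1}^K\alpha_k\pi_k(x),\qquad \pi_k(x)=\prod_{d=1}^D\pi_k^d(x^d),\qquad x\in\cS^D,
\]
with $\pi_k^d\in\mS$, $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. The responsibilities $\gamma_k$ and the weighted frequencies $\theta_k^d\in\mS$ are
\begin{equation}\label{eq:resp}
\gamma_k(x_n)=\frac{\alpha_k\pi_k(x_n)}{\pi(x_n)},\qquad
\theta_k^d(i)=\frac{\sum_{n=1}^N\gamma_k(x_n)[x_n^d=i]}{\sum_{n=1}^N\gamma_k(x_n)},
\end{equation}
where $[x_n^d=i]$ is $1$ if $x_n^d=i$ and $0$ otherwise.

\subsection*{Mean Field Games}
Let $\e\ge0$, $c\in C^1([0,1])$ and $F:\cS\times\mS\to\R$, and set $0\log0=0$. For $k=1,\dots,K$, $d=1,\dots,D$ and $i\in\cS$, the system is
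\begin{equation}\label{eq:MFG}
\left\{
\begin{aligned}
&V_k^d(i)=\min_{P_i\in\mS}\Big\{\sum_{j=1}^SP_{ij}\big(c(P_{ij})+\e\log P_{ij}+F(i,\theta_k^d)+V_k^d(j)\big)\Big\}-\lambda_k^d,\\
&\pi_k^d(i)=\sum_{j=1}^SP^{k,d}_{ji}\,\pi_k^d(j),\\
&\pi_k^d\in\mS,\qquad\sum_{j=1}^SV_k^d(j)=0,\\
&\alpha_k=\frac1N\sum_{n=1}^N\gamma_k(x_n).
\end{aligned}
\right.
\end{equation}
Here the $i$-th row of the matrix $P^{k,d}$ attains the minimum in the first line. A solution is a family $(V_k,\lambda_k,\pi_k,\alpha_k)_{k=1}^K$, with $V_k^d\in\R^S$ and $\lambda_k^d\in\R$, for which the denominators in \eqref{eq:resp} are positive and \eqref{eq:MFG} holds. In \cite{ACCD} it is also assumed that
\begin{equation}\label{eq:H}
t\mapsto tc(t)\text{ is convex, and each }F(i,\cdot)\text{ is bounded and continuous.}
\end{equation}
We use \eqref{eq:H} only where we say so.

For $\theta,p\in\mS$ and $i\in\cS$ we write
\begin{equation}\label{eq:J}
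\begin{aligned}
J_\theta(p)&=\sum_{j=1}^Sp(j)\big(c(p(j))+\e\log p(j)+F(j,\theta)\big),\\
V_\theta(i)&=F(i,\theta)-\frac1S\sum_{j=1}^SF(j,\theta).
\end{aligned}
\end{equation}

\section{A direct approach to Bernoulli mixture models}\label{sec:bernoulli}
We begin with the case in which $J_\theta$ is a square. Let $T_1,\dots,T_S$ be the vertices of $\mS$, let $|\cdot|$ be the Euclidean norm, and take
\begin{equation}\label{eq:quad}
\e=0,\qquad c(t)=-\frac{1-t}{2},\qquad F(i,\theta)=\frac12|\theta-T_i|^2.
\end{equation}
For two states, labelled $0$ and $1$, we have $F(0,\theta)=\theta(1)^2$ and $F(1,\theta)=(1-\theta(1))^2$. Thus \eqref{eq:MFG} is the Bernoulli system of \cite[Section 3]{ACCD} with $\e=0$. The critical point equations of the log-likelihood, as they appear in the EM algorithm, are
\begin{equation}\label{eq:EM}
\pi_k^d=\theta_k^d,\qquad\alpha_k=\frac1N\sum_{n=1}^N\gamma_k(x_n)\qquad\text{for all }k,d.
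\end{equation}
For $S=2$ the next statement is \cite[Proposition 3.1]{ACCD}. A version for $S>2$ is announced in \cite[Section 4]{ACCD}.

\begin{proposition}\label{prop:EM}
Assume \eqref{eq:quad}. A family for which \eqref{eq:resp} is defined solves \eqref{eq:MFG} if and only if it satisfies \eqref{eq:EM}, $\lambda_k^d=0$ and $V_k^d(i)=\frac1S-\pi_k^d(i)$ for all $k,d,i$.
\end{proposition}
\begin{proof}
Since $F(i,\theta)=\frac12(|\theta|^2+1)-\theta(i)$, we have $V_\theta(i)=\frac1S-\theta(i)$ and
\[
J_\theta(p)=\tfrac12(|p|^2-1)+\tfrac12(|\theta|^2+1)-p\cdot\theta=\tfrac12|p-\theta|^2 .
\]
The minimum of $J_\theta$ is $0$ and is attained only at $\theta$. Now apply Lemma \ref{lem:frozen} with $\theta=\theta_k^d$.
\end{proof}

\section{A direct approach to mixture models of categorical distributions}\label{sec:categorical}
We return to general costs $c$ and $F$. The following result contains \cite[Theorem 4.2]{ACCD}.

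\begin{theorem}\label{thm:main}
Let $\e>0$, and let $\alpha_1,\dots,\alpha_K$ be positive numbers with sum one. Then \eqref{eq:MFG} has a solution with these weights and with $\pi_k^d(i)>0$ for all $k,d,i$.
\end{theorem}
\begin{proof}
For each $d$, let $\bar\theta^d(i)=\frac1N\sum_n[x_n^d=i]$ be the empirical frequencies, and let $p^d$ minimize the continuous function $J_{\bar\theta^d}$ on the compact set $\mS$. We check that a solution is given by
\begin{equation}\label{eq:sol}
V_k^d=V_{\bar\theta^d},\qquad\lambda_k^d=J_{\bar\theta^d}(p^d),\qquad\pi_k^d=p^d,\qquad k=1,\dots,K.
\end{equation}
The third line of \eqref{eq:MFG} holds by construction.

\emph{Positivity.} Suppose that $p^d(i)=0$, and choose $j$ with $p^d(j)>0$. Moving a mass $t$ from $j$ to $i$ changes $J_{\bar\theta^d}$ by $\e t\log t+O(t)$. This is negative for small $t>0$, which contradicts minimality.

\emph{The coupling.} The components are equal and positive, so $\pi_k(x_n)=\pi(x_n)>0$ and $\gamma_k(x_n)=\alpha_k>0$. Hence \eqref{eq:resp} is well defined, $\theta_k^d=\bar\theta^d$, and the last line of \eqref{eq:MFG} holds.

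\emph{The Hamilton-Jacobi-Bellman equation.} By \eqref{eq:J}, $F(i,\theta)+V_\theta(j)=F(j,\theta)+V_\theta(i)$. Therefore, for all $\theta,p\in\mS$,
\begin{equation}\label{eq:key}
\sum_{j=1}^Sp(j)\big(c(p(j))+\e\log p(j)+F(i,\theta)+V_\theta(j)\big)=J_\theta(p)+V_\theta(i).
\end{equation}
Taking $\theta=\bar\theta^d$, we see that the minimum in the first line of \eqref{eq:MFG} equals $\lambda_k^d+V_k^d(i)$, as required. For every $i$ it is attained at $P_i=p^d$.

\emph{The Fokker-Planck equation.} With these rows,
\[
\sum_jP^{k,d}_{ji}\pi_k^d(j)=p^d(i)\sum_jp^d(j)=\pi_k^d(i).\qedhere
\]
\end{proof}

\begin{remark}
The proof does not use \eqref{eq:H}. When \eqref{eq:H} holds, $J_\theta$ is strictly convex, so $p^d$ and the optimal transition matrices are uniquely determined. The theorem also guarantees that no population is empty. The fixed point argument of \cite{ACCD} is set on a domain that allows $\alpha_k=0$, where the formula for $\theta_k^d$ reads $0/0$.
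\end{remark}

We next show that one cannot add to the existence theorem the conclusion that two components differ. The result is in the spirit of the large entropy uniqueness theorem of \cite[Section 5.6]{GMS}, and of the merging of clusters at high temperature in deterministic annealing \cite{rose}. For a function $u$ on a finite set we write $\osc u=\max u-\min u$.

\begin{proposition}\label{prop:all}
Assume \eqref{eq:H}, and that $|F(i,\theta)-F(i,\theta')|\le L\|\theta-\theta'\|_1$ for all $i,\theta,\theta'$. If $\e>4DL$, then every solution of \eqref{eq:MFG} has the form \eqref{eq:sol}.
\end{proposition}
\begin{proof}
Consider a solution. By Lemmas \ref{lem:frozen} and \ref{lem:est}, $\pi_k^d$ is the minimizer of $J_{\theta_k^d}$ and has positive entries. Hence
\[
w_k(n)=\frac{\gamma_k(x_n)}{N\alpha_k}=\frac{\pi_k(x_n)}{N\pi(x_n)}
\]
defines a positive probability vector on $\{1,\dots,N\}$, and $\theta_k^d(i)=\sum_nw_k(n)[x_n^d=i]$.

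Fix $k,l$ and put $r=\osc\log(w_k/w_l)$. Since $\max(w_k/w_l)\ge1$, we have $w_k\ge e^{-r}w_l$, and so
\[
\|\theta_k^d-\theta_l^d\|_1\le\|w_k-w_l\|_1=2\sum_n\big(w_l(n)-w_k(n)\big)^+\le2(1-e^{-r})\le2r .
\]
On the other hand, $w_k(n)/w_l(n)=\prod_d\pi_k^d(x_n^d)/\pi_l^d(x_n^d)$. By Lemma \ref{lem:est},
\[
r\le\sum_{d=1}^D\osc\log\frac{\pi_k^d}{\pi_l^d}\le\frac{2L}{\e}\sum_{d=1}^D\|\theta_k^d-\theta_l^d\|_1\le\frac{4DL}{\e}\,r .
\]
Thus $r=0$, which gives $\theta_k^d=\theta_l^d$ and $\pi_k^d=\pi_l^d$. All the components coincide, so $\gamma_k(x_n)=\alpha_k$ and $\theta_k^d=\bar\theta^d$. Lemma \ref{lem:frozen} now gives \eqref{eq:sol}.
\end{proof}

\begin{remark}
For smaller $\e$ there can be further solutions. Take $S=K=N=2$, $c=0$ and $F(i,\theta)=-\theta(i)$, so that $L=\frac12$ and the minimizer of $J_\theta$ is proportional to $e^{\theta(i)/\e}$. Let $x_1=(1,\dots,1)$ and $x_2=(2,\dots,2)$. Put $\alpha_1=\alpha_2=\frac12$, $\pi_1^d=(a,1-a)$ and $\pi_2^d=(1-a,a)$, where $a/(1-a)=e^{m/\e}$. By Lemma \ref{lem:frozen}, this mixture gives a solution exactly when $m=\tanh(Dm/(2\e))$. That equation has a nonzero root if $\e<D/2=DL$. The threshold in Proposition \ref{prop:all} is therefore of the right order.
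\end{remark}

\appendix
\section{The stationary MFG system for a single population}\label{sec:appendix}
Here we study the first three lines of \eqref{eq:MFG} when $\theta_k^d$ is replaced by a given $\theta\in\mS$. We drop the indices $k,d$ and call this the frozen system. Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

When $J_\theta$ has a unique minimizer on $\mS$, we denote it by $p_\theta$. By strict convexity, this is the case if $\e>0$ and \eqref{eq:H} holds.

\begin{lemma}\label{lem:frozen}
Let $\e\ge0$, and suppose that $J_\theta$ has a unique minimizer. Then the frozen system has exactly one solution, namely $(V,\lambda,\pi)=(V_\theta,J_\theta(p_\theta),p_\theta)$.
\end{lemma}
\begin{proof}
Since $\sum_jP_{ij}=1$, the term $F(i,\theta)$ can be taken out of the minimum, and what remains does not depend on $i$. So $V-F(\cdot,\theta)$ is constant for any solution, and the normalization forces $V=V_\theta$. For this $V$, the identity \eqref{eq:key}, which is valid for every $\e\ge0$, shows that the first equation is equivalent to $\lambda=J_\theta(p_\theta)$ and that every optimal row equals $p_\theta$. For $\pi\in\mS$ the second equation then reads $\pi=p_\theta$.
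\end{proof}

The next lemma gives explicit forms of the continuity and of the uniform lower bound proved in \cite[Appendix A]{ACCD}. The first estimate is stated in Hilbert's projective metric.

\begin{lemma}\label{lem:est}
Let $\e>0$ and assume \eqref{eq:H}. Then, for all $\theta,\theta'\in\mS$ and $i\in\cS$,
\[
\osc\log\frac{p_\theta}{p_{\theta'}}\le\frac1\e\osc\big(F(\cdot,\theta)-F(\cdot,\theta')\big),
\qquad
p_\theta(i)\ge\frac1S\exp\Big(-\frac{\osc F(\cdot,\theta)}{\e}\Big).
\]
\end{lemma}
\begin{proof}
Write $p=p_\theta$, $q=p_{\theta'}$, $f=F(\cdot,\theta)-F(\cdot,\theta')$ and $g(t)=tc(t)$. The positivity argument in the proof of Theorem \ref{thm:main} applies to $p$ and $q$. By the Lagrange multiplier rule, $g'(p(i))+\e\log p(i)+F(i,\theta)$ is independent of $i$, and likewise for $q$ and $\theta'$. Hence
\[
\big(g'(p(i))-g'(q(i))\big)+\e\log\frac{p(i)}{q(i)}+f(i)
\]
is independent of $i$. Let $i_+$ maximize $p/q$ and let $i_-$ minimize it. Then $p(i_+)\ge q(i_+)$ and $p(i_-)\le q(i_-)$. Since $g'$ is nondecreasing, the first bracket is nonnegative at $i_+$ and nonpositive at $i_-$. It follows that
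\[
\e\osc\log(p/q)\le f(i_-)-f(i_+)\le\osc f .
\]
The uniform vector satisfies the multiplier rule with $F$ replaced by $0$. Using it in place of $q$ gives $\e\osc\log p\le\osc F(\cdot,\theta)$. The second estimate follows because $\max p\ge1/S$.
\end{proof}

\end{document}
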